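\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{definition}{Definition}[section]
\newtheorem{assump}{Assumption}[section]

\newcommand{\tA}{\mathcal A}\newcommand{\tB}{\mathcal B}
\newcommand{\tE}{\mathcal E}\newcommand{\tG}{\mathcal G}
\newcommand{\tI}{\mathcal I}\newcommand{\tM}{\mathcal M}
\newcommand{\tR}{\mathcal R}\newcommand{\tS}{\mathcal S}
\newcommand{\tT}{\mathcal T}\newcommand{\tU}{\mathcal U}
\newcommand{\tV}{\mathcal V}\newcommand{\tX}{\mathcal X}
\newcommand{\tZ}{\mathcal Z}
\newcommand{\fs}[1]{\boldsymbol{#1}^{(t)}}
\newcommand{\E}{\mathbb E}\newcommand{\PP}{\mathbb P}
\newcommand{\Fn}[1]{\|#1\|_{\mathrm F}}
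\newcommand{\rn}[1]{\|#1\|_{2,\infty}}
\newcommand{\hPi}{\widehat\Pi}
\newcommand{\Ptan}{\mathsf P}
\newcommand{\one}{\mathbf 1}

\title{A Short Proof of the Normal Approximation for\\
Noisy Low-tubal-rank Tensor Completion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Shang, Li and Chen gave a Berry--Esseen bound for linear forms of a debiased
estimator in low-tubal-rank tensor completion. Their proof expands the spectral
projectors in an infinite series and controls the terms by induction. We give a
short proof with no series and no induction. It consists of a three-term identity
for the truncated SVD and one leave-one-out inequality, and it uses only the
classical inequalities of Weyl, Davis--Kahan, Bernstein and Berry--Esseen. The
bound we obtain is free of the condition number. We also correct the statement:
a factor $\sqrt r$, where $r$ is the tubal rank, is present in the original
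lemmas but missing from the original theorem. An example shows that the theorem
is false without this factor, and false with any smaller power of $r$.
\end{abstract}

\textbf{Key words.} Tensor completion, tubal rank, leave-one-out analysis,
Berry--Esseen bound.

\textbf{MSC codes.} 62F12, 62E17, 15A69.

\section{Introduction}

\subsection{Background and motivation}
The t-product \cite{KM,KBHH} treats a third-order tensor as a family of matrices,
one for each Fourier frequency along the third mode. When all these matrices
have low rank, the tensor can be recovered from a small sample of its entries
\cite{ZA}. To attach error bars to such a reconstruction, one needs the
distribution of its error.

For matrix completion, distributional results are due to Chen, Fan, Ma and Yan
\cite{CFMY} for entries and to Xia and Yuan \cite{XY} for general linear forms.
Shang, Li and Chen \cite{SLC} extended the method of \cite{XY} to low tubal rank.
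Their main result, \cite[Theorem~3.1]{SLC}, bounds the Kolmogorov distance
between a standardized linear form and the standard Gaussian law.

The difficulty is to show that the truncated SVD is close to its linearization
\emph{in every entry}. Both \cite{XY} and \cite{SLC} start from Xia's series for
spectral projectors \cite{Xia}, whose $k$th term is a sum of up to $4^k$
products. In \cite{SLC}, the rows of these products are bounded by an induction
with two base cases and a new concentration step at each order. The series is
then cut at a logarithmic order, and three kinds of remainder are estimated
separately.

A second approach to entrywise perturbation is leave-one-out analysis, developed
for eigenvectors by Zhong and Boumal \cite{ZB} and by Abbe, Fan, Wang and Zhong
\cite{AFWZ}; see \cite[Chapter~4]{CCFM} and \cite{YW} for its use in inference.
These results assume independence between the rows or entries of the noise. That
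assumption fails for a sample of fixed size drawn with replacement, so they do
not contain the theorem of \cite{SLC}. Ma, Du, Xia and Yuan \cite{MDXY} use
leave-one-out arguments in this sampling model, but for a different matrix
estimator and with higher powers of the rank.

\subsection{Our contributions}
We prove the theorem of \cite{SLC}, for the same estimator, by a finite argument.

On the technical side, the series is replaced by an exact identity with three
terms (Lemma~\ref{lem:rep}). The identity reduces the whole remainder to one
number $\eta$, the larger of two row norms. Deleting a row and a column of the
noise gives
\[
\eta\le 14\epsilon(\theta+\eta),
\]
where $\epsilon$ is the noise-to-signal ratio and $\theta$ measures incoherence.
This inequality is solved for $\eta$ in one line. The deletion, its combination
with the Davis--Kahan inequality, and the form of the row concentration
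condition are taken from \cite{AFWZ}. What we add is the identity and an
arrangement of that argument in terms of projectors alone. It needs no rotation
to align singular vectors, and the largest singular value never enters.

On the side of the statement, Theorem~\ref{thm:main} has weaker hypotheses than
\cite[Theorem~3.1]{SLC}, and its bound is at least as good as the one that the
lemmas of \cite{SLC} yield. The bound \emph{printed} in \cite{SLC} omits a factor
$\sqrt r$ from its last term. We recover the printed bound whenever $\sqrt r$ is
at most a constant times the condition number, in particular for bounded rank.
For unrestricted rank the printed bound is false, and Proposition~\ref{prop:sharp}
shows that $\sqrt r$ is the smallest power of $r$ that repairs that term.

\subsection{Paper organization}
Section~\ref{sec:pre} fixes the notation and the model. Section~\ref{sec:main}
recalls the estimator, states the theorem and compares it with the original.
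Appendix~\ref{app:pre} lists the standard tools, Appendix~\ref{app:rep} gives the
identity, and Appendix~\ref{app:proof} proves the theorem. The counterexample is
in Appendix~\ref{app:sharp} and is not used in that proof.

\section{Preliminaries}\label{sec:pre}

\subsection{Tensor tubal rank and notations}
Throughout,
\[
d=d_1\vee d_2,\quad m=d_1\wedge d_2,\quad d^*=d_1d_2d_3,\quad
D=(d_1+d_2)d_3,\quad L=\log D .
\]
We write $x\lesssim y$ if $x\le Cy$ for an absolute constant $C$. For a matrix
$B$, the adjoint is $B^*$, the spectral norm is $\|B\|$, and the largest
Euclidean norm of a row is $\rn B$. The inner product and the norms
$\Fn\cdot$, $\|\cdot\|_{\ell_1}$, $\|\cdot\|_{\max}$ are taken entrywise.

\begin{definition}[Fourier slices and t-product]
Let $\omega=e^{-2\pi\sqrt{-1}/d_3}$. The Fourier slices of a real tensor $\tA$
are $\fs A=\sum_{l=1}^{d_3}\omega^{(t-1)(l-1)}\tA(:,:,l)$, $t\in[d_3]$. The
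product $\tA\tB$, the transpose $\tA^\dagger$ and the identity $\tI$ are the
tensors with Fourier slices $\fs A\fs B$, $(\fs A)^*$ and $I$.
\end{definition}

\begin{definition}[tubal rank and skinny t-SVD]\label{def:svd}
Let $\tT\in\mathbb R^{d_1\times d_2\times d_3}$ be nonzero and let
$r_t=\operatorname{rank}\fs T$. The tubal rank is $r=\max_tr_t$. In the skinny
t-SVD $\tT=\tU\tS\tV^\dagger$, the factorization $\fs T=\fs U\fs S(\fs V)^*$ is a
compact SVD for each $t$, padded with zeros to $r$ columns if $r_t<r$.
\end{definition}

Let $\lambda_{\min}$ and $\lambda_{\max}$ be the smallest and largest nonzero
singular values among all the slices $\fs T$, and let
$\kappa_0=\lambda_{\max}/\lambda_{\min}$.

\subsection{Model set-up}
The data are $n\ge2$ pairs $(\tX_i,Y_i)$ with
$Y_i=\langle\tT,\tX_i\rangle+\xi_i$. A \emph{basis tensor} has one entry equal to
$1$ and all others equal to $0$.

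\begin{assump}[sampling mechanism]\label{as:samp}
The $\tX_i$ are independent and uniform on the $d^*$ basis tensors.
\end{assump}

\begin{assump}[noise model]\label{as:noise}
The $\xi_i$ are i.i.d.\ and independent of the $\tX_i$, with $\E\xi_i=0$,
$\E\xi_i^2=\sigma_\xi^2>0$ and $\E e^{x\xi_i}\le e^{x^2\sigma_\xi^2/2}$ for all
real $x$.
\end{assump}

\section{Methodology and theoretical properties}\label{sec:main}

\subsection{Estimating linear forms}
The target is $\langle\tT,\tM\rangle$ for a fixed tensor $\tM\neq0$. We recall
\cite[Algorithm~1]{SLC}. Independently of the data, split $[n]$ into sets
$J_1,J_2$ of sizes $n_1=\lfloor n/2\rfloor$ and $n_2=\lceil n/2\rceil$. For
$a=1,2$, do the following.
\begin{enumerate}
\item \emph{Initialization.} Compute an estimator
$\widehat\tT_{\mathrm{init},a}$ from the observations outside $J_a$.
\item \emph{Debiasing.} Put
$\widehat\tT_{\mathrm{unbs},a}=\widehat\tT_{\mathrm{init},a}
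+\frac{d^*}{n_a}\sum_{i\in J_a}
(Y_i-\langle\widehat\tT_{\mathrm{init},a},\tX_i\rangle)\tX_i$.
\item \emph{Retraction.} Obtain $\widehat\tT_{\mathrm{proj},a}$ by truncating the
SVD of the $t$th Fourier slice of $\widehat\tT_{\mathrm{unbs},a}$ at rank $r_t$,
for each $t$.
\end{enumerate}
The final estimator is
$\widehat\tT=(\widehat\tT_{\mathrm{proj},1}+\widehat\tT_{\mathrm{proj},2})/2$.
When all $r_t$ equal $r$, the retraction is the rank-$r$ truncated t-SVD.
Otherwise we follow the truncation that is analyzed in \cite[Appendix~B]{SLC};
see Section~\ref{sec:compare}.

\subsection{Asymptotic normality of the estimator}
The next three assumptions are those of \cite{SLC}. The first asks that the
initial error be no larger than the noise, entry by entry.

\begin{assump}[initialization]\label{as:init}
Let $\tZ_a=\tT-\widehat\tT_{\mathrm{init},a}$. For some $\gamma_n\in(0,1]$ and an
absolute constant $C_{\mathrm{init}}$, the inequality
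$\|\tZ_1\|_{\max}+\|\tZ_2\|_{\max}\le C_{\mathrm{init}}\gamma_n\sigma_\xi$ has
probability at least $1-D^{-1}$.
\end{assump}

The second spreads the singular vectors over the coordinates, and the third
keeps the variance away from zero.

\begin{assump}[incoherence]\label{as:inc}
For every $t$, $\rn{\fs U}\le\mu_{\max}\sqrt{r/d_1}$ and
$\rn{\fs V}\le\mu_{\max}\sqrt{r/d_2}$.
\end{assump}

\begin{assump}[alignment]\label{as:align}
For some $\alpha_\tM>0$, we have
$\Fn{\tU^\dagger\tM}\ge\alpha_\tM\Fn\tM\sqrt{r/d_1}$ and
$\Fn{\tM\tV}\ge\alpha_\tM\Fn\tM\sqrt{r/d_2}$.
\end{assump}

Put
\[
\rho=\frac{\|\tM\|_{\ell_1}}{\alpha_\tM\Fn\tM},\qquad
s_\tM=\bigl(\Fn{\tU^\dagger\tM}^2+\Fn{\tM\tV}^2\bigr)^{1/2},\qquad
\tau=\sigma_\xi s_\tM\sqrt{d^*/n}.
\]
With $\Phi$ the standard normal distribution function, the quantity to be
bounded is
\[
\mathrm{Kol}=\sup_{x\in\mathbb R}\left|
\PP\left(\frac{\langle\widehat\tT,\tM\rangle-\langle\tT,\tM\rangle}{\tau}\le x\right)
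-\Phi(x)\right| .
\]

\begin{theorem}[rate of convergence to normality]\label{thm:main}
Let Assumptions~\ref{as:samp}, \ref{as:noise} and \ref{as:init}--\ref{as:align}
hold, and let $n\ge\mu_{\max}^2rd_3dL$. Then
$\mathrm{Kol}\lesssim R_2'+R_3'+R_4'+R_5'$, where
\begin{align*}
R_2'&=\mu_{\max}\sqrt{\frac{rd_3d}{n}},&
R_3'&=\gamma_n\sqrt L,\\
R_4'&=\mu_{\max}^4\rho^2\,\frac rm,&
R_5'&=\mu_{\max}^2\rho\sqrt r\,\frac{\sigma_\xi}{\lambda_{\min}}\,
\frac{(d_3d)^{3/2}L}{\sqrt n}.
\end{align*}
\end{theorem}

Appendix~\ref{app:proof} contains the proof. The terms are numbered to match
\cite{SLC}. Here $R_2'$ is the Berry--Esseen error of the linear term, $R_3'$ is
the cost of initialization, $R_4'$ is the cost of normalizing by $\tau$ instead
of the exact standard deviation, and $R_5'$ covers the entire nonlinear part of
the retraction. The standardized linear form is asymptotically standard normal
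whenever the four terms tend to zero.

\subsection{Comparison with the original statement}\label{sec:compare}
Theorem~3.1 of \cite{SLC} assumes in addition that $n>6\mu_{\max}^2rd_3dL^2$ and
$\lambda_{\min}/\sigma_\xi\ge C_{\mathrm{SNR}}d_3d^{3/2}\sqrt{L/n}$. It asserts
$\mathrm{Kol}\le R_1+\dots+R_5$, where
\[
R_1=8D^{-2},\quad R_2=C_2R_2',\quad R_3=C_3R_3',\quad
R_4=C_4\sqrt{mL}\,R_4',\quad R_5=C_5\frac{\kappa_0}{\sqrt r}R_5' .
\]
Since $L\ge\log2$, Theorem~\ref{thm:main} gives the following at once.

\begin{corollary}[the theorem of Shang, Li and Chen]\label{cor:slc}
Under the hypotheses of \cite[Theorem~3.1]{SLC}, for suitable absolute constants
$C_2,\dots,C_5$,
\[
\mathrm{Kol}\le R_2+R_3+R_4+\frac{\sqrt r}{\kappa_0}R_5
\le R_1+R_2+R_3+R_4+\sqrt r\,R_5 .
\]
\end{corollary}

The last expression is what the argument of \cite{SLC} yields. Its Lemma~C.5
bounds a remainder by a multiple of
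$\|\tM\|_{\ell_1}\kappa_0\mu_{\max}^2\sigma_\xi^2\,r\sqrt{d_1d_2}\,d\,d_3^2L/(n\lambda_{\min})$.
This is then divided by $\alpha_\tM\Fn\tM\sigma_\xi\sqrt{rmd_3/n}$. The quotient
is of order $\sqrt r\,R_5$, but it is recorded as $R_5$. The factor $\sqrt r$
does appear in the matrix case \cite[Theorem~1]{XY}, and it cannot be avoided.

\begin{proposition}[necessity of the factor $\sqrt r$]\label{prop:sharp}
There is a sequence of problems satisfying all hypotheses of
\cite[Theorem~3.1]{SLC}, with $d_3=\mu_{\max}=\alpha_\tM=\kappa_0=1$ and $\tM$ a
basis tensor, along which $\liminf\mathrm{Kol}\ge1/4$ and
\[
R_1+R_2+R_3+R_4+r^bR_5\longrightarrow0\qquad\text{for every }b<1/2 .
\]
\end{proposition}

The proof is in Appendix~\ref{app:sharp}. Two further points concern how the
original statement must be read. First, we correct two misprints: its
denominator has $s_\tM^2$ for $s_\tM$, and its alignment condition has
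$\tV^\dagger\tM$ for $\tM\tV$. The proof in \cite{SLC} uses the corrected forms.

Second, a slice with $r_t<r$ cannot be given $r$ arbitrary orthonormal singular
vectors, because $s_\tM$ would then depend on the choice. For example, take
$d_1=d_2$, $d_3=2$, Fourier slices $\lambda uu^\top$ and $0$ with
$u=\one/\sqrt d$, and let $\tM$ select the entry $(1,1,1)$. Assigning $u$ to the
zero slice gives $s_\tM^2=2/d$, while assigning $(0,1,\dots,1)^\top/\sqrt{d-1}$
gives $s_\tM^2=1/d$. Both choices have bounded $\mu_{\max}$ and $\rho$, and one
estimator cannot be nearly standard normal under both normalizations. This is the
reason for the conventions on $r_t$ above. They change nothing when every slice
has rank $r$.

\section{Conclusion and Discussion}
The normal approximation of \cite{SLC} follows from a deterministic lemma about
Hermitian matrices, applied to each Fourier slice. The sampling model is used
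only to check the hypotheses of that lemma and to treat the linear term. The
dependence between slices plays no role, since a union bound suffices. We have
shown that the power of $r$ in $R_5'$ is optimal. We make no such claim for the
logarithms or for the powers of $\mu_{\max}$ and $d_3$.

\appendix

\section{Appendix Preliminaries}\label{app:pre}
From now on $\sigma=\sigma_\xi$, $\lambda=\lambda_{\min}$, $\mu=\mu_{\max}$ and
$\theta=\mu\sqrt{r/m}$.

\paragraph{Norms and dilations}
We use without comment the inequalities
\[
\rn B\le\|B\|,\qquad \rn{BB'}\le\rn B\|B'\|,\qquad
\|BB'^*\|_{\max}\le\rn B\rn{B'} .
\]
The Hermitian dilation
$\widetilde B=\bigl(\begin{smallmatrix}0&B\\B^*&0\end{smallmatrix}\bigr)$ has as
nonzero eigenvalues the nonzero singular values of $B$ and their negatives.
Fourier inversion gives $\Fn\tA^2=d_3^{-1}\sum_t\Fn{\fs A}^2$ and
$\|\tA\|_{\max}\le\max_t\|\fs A\|_{\max}$.

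\paragraph{Basis tensors}
If $\tX$ is the basis tensor at $(j,k,l)$, then $\fs X$ is $e_je_k^\top$ times a
number of modulus one. By incoherence,
\begin{equation}\label{eq:basis}
\Fn{\tU^\dagger\tX}\le\mu\sqrt{r/d_1}\le\theta,\qquad
\Fn{\tX\tV}\le\theta,\qquad \Fn{\tU^\dagger\tX\tV}\le\theta^2 .
\end{equation}
Expanding $\tM$ in basis tensors gives
$\Fn{\tU^\dagger\tM}\le\mu\sqrt{r/d_1}\|\tM\|_{\ell_1}$. Alignment gives a lower
bound for the same norm, and also $s_\tM\ge\alpha_\tM\Fn\tM\sqrt{r/m}$. Finally,
some $\fs U$ has $r$ unit columns. These facts imply, in turn,
\begin{equation}\label{eq:param}
\mu\rho\ge1,\qquad \theta\|\tM\|_{\ell_1}\le\mu\rho\,s_\tM,\qquad \mu\ge1 .
\end{equation}

\paragraph{The Davis--Kahan inequality}
For Hermitian $H$, let $\pi(H)$ be the spectral projector for the eigenvalues of
modulus greater than $\lambda/2$. Let $A$ be Hermitian, with all nonzero
eigenvalues of modulus at least $\lambda$. If $\|H-A\|\le\lambda/4$, then by
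Weyl's inequality $H$ has $\operatorname{rank}A$ eigenvalues of modulus at least
$3\lambda/4$, and the others have modulus at most $\|H-A\|$. For two such
matrices $H,H'$, we have \cite{DK}
\begin{equation}\label{eq:DK}
\|\pi(H)-\pi(H')\|\le\frac2\lambda\,\|(H-H')\pi(H)\| .
\end{equation}
Indeed, the two projectors have equal rank, so the left side is the norm of
$Q=(I-\pi(H'))\pi(H)$. Now $QH-H'Q=(I-\pi(H'))(H-H')\pi(H)$, while
$\|QH\|\ge\frac34\lambda\|Q\|$ and $\|H'Q\|\le\frac14\lambda\|Q\|$.

\paragraph{The Bernstein inequality}
Let $(\xi_i,z_i,F_i)_{i\le n'}$ be i.i.d. Here $z_i\in[-\sigma,\sigma]$, and $F_i$
is a complex matrix with at most $D$ rows and at most $D$ columns. The variable
$\xi_i$ is centered, independent of $(z_i,F_i)$, and satisfies
$\E e^{x\xi_i}\le e^{x^2\sigma^2/2}$; the case $\xi_i=0$ is allowed. Suppose
$\|F_i\|\le b$ and $\|\E F_iF_i^*\|\vee\|\E F_i^*F_i\|\le v$. Then, with
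probability at least $1-D^{-3}$,
\begin{equation}\label{eq:bern}
\Bigl\|\sum_{i\le n'}\bigl((\xi_i+z_i)F_i-\E z_iF_i\bigr)\Bigr\|
\lesssim\sigma\bigl(\sqrt{n'vL}+bL\bigr).
\end{equation}
This is a case of \cite[Theorem~6.2]{Tropp}. That theorem says that if $n'$
independent centered Hermitian matrices $H_i$ of order $k$ satisfy
$\E H_i^p\preceq\frac12p!\,\beta^{p-2}wI$ for all integers $p\ge2$, then the top
eigenvalue of their sum exceeds $x$ with probability at most
$k\exp(-x^2/(2n'w+2\beta x))$. Apply it to $\pm\xi_i\widetilde F_i$ and to
$\pm(z_i\widetilde F_i-\E z_i\widetilde F_i)$, with $\beta=2\sigma b$ and
$w=8\sigma^2v$. The moment condition holds because $\E e^{|\xi_i|/\sigma}\le4$,
so that $\E|\xi_i|^p\le4p!\,\sigma^p$.

\paragraph{The Berry--Esseen inequality}
If $\zeta_i$ are independent and centered with $\sum_i\E\zeta_i^2=1$, then
$\sup_x|\PP(\sum_i\zeta_i\le x)-\Phi(x)|\lesssim\sum_i\E|\zeta_i|^3$
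\cite[Section~XVI.5]{Feller}.

\section{SVD Representation}\label{app:rep}
Let $A$ and $W$ be Hermitian matrices, to be thought of as signal and noise. Let
$\Pi$ be the orthogonal projector onto the range of $A$, and $\Pi_\perp=I-\Pi$.
Let $\hPi$ be a spectral projector of $A+W$, and put
\[
\widehat A=(A+W)\hPi,\qquad N=A+W-\widehat A,\qquad
\Delta=\hPi-\Pi,\qquad K=\Pi_\perp W\Delta .
\]
The first-order term of $\widehat A-A$ for a truncated SVD is well known to be
$W-\Pi_\perp W\Pi_\perp$; see \cite{VCR}, where the remainder is bounded in
Frobenius norm. We write the remainder as three products, so that its entries
are controlled by row norms.

\begin{lemma}[three-term representation]\label{lem:rep}
The remainder $\Xi=\widehat A-A-(W-\Pi_\perp W\Pi_\perp)$ satisfies
\begin{equation}\label{eq:rep}
\Xi=K\hPi+\Pi K^*+(\Pi_\perp W\Pi-\Delta N)\Delta .
\end{equation}
\end{lemma}

\begin{proof}
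We have $\Xi=\Pi_\perp W\Pi_\perp-N$, a Hermitian matrix. Since $\Pi_\perp A=0$,
we get $\Pi_\perp N=\Pi_\perp W(I-\hPi)$, and so $\Pi_\perp\Xi=K$. Since
$N\hPi=\hPi N=0$, we get $\Pi\Xi\Pi=-\Pi N\Pi=-\Delta N\Delta$. Hence
\[
\Xi=\Pi_\perp\Xi+\Pi\Xi\Pi_\perp+\Pi\Xi\Pi=K+\Pi K^*-\Delta N\Delta .
\]
Finally $\Delta=\Delta\hPi+\Pi\Delta$, so $K=K\hPi+\Pi_\perp W\Pi\Delta$.
\end{proof}

\section{Proof of Theorem~\ref{thm:main}}\label{app:proof}
For $i\in J_a$ put $z_i=\langle\tZ_a,\tX_i\rangle$. Then
\[
\widehat\tT_{\mathrm{unbs},a}=\tT+\tE_a,\qquad
\tE_a=\frac{d^*}{n_a}\sum_{i\in J_a}(\xi_i+z_i)\tX_i-\tZ_a .
\]
The tensor $\tZ_a$ is independent of the observations in $J_a$. Conditionally on
it, $\tZ_a=d^*\E z_i\tX_i$, so $\tE_a$ is a centered i.i.d.\ sum. Put
\[
\delta=C_0\,\sigma d^*\sqrt{\frac{L}{mn}},
\]
with the absolute constant $C_0$ of Lemma~\ref{lem:conc} below. By
\eqref{eq:param}, $\delta/\lambda\lesssim R_5'$ and $n\ge mL$. Since
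$\mathrm{Kol}\le1$, we may suppose that $R_3'$ and $R_5'$ are below a small
absolute constant. Thus $C_{\mathrm{init}}\gamma_n\le1$ and
$\delta\le\lambda/28$.

\paragraph{Step 1: Concentration of the debiasing error}
For a square matrix $W$, let $W_j$ be $W$ with row $j$ and column $j$ set to
zero.

\begin{lemma}\label{lem:conc}
Fix $a$ and $t$, and condition on a value of $\tZ_a$ with
$\|\tZ_a\|_{\max}\le\sigma$. Let $W$ be the dilation of the $t$th Fourier slice
of $\tE_a$. If $n\ge mL$ and $C_0$ is large enough, then
$\PP(\|W\|>\delta)\le D^{-3}$. Moreover, for each $j\in[d_1+d_2]$ and each square
matrix $B$ that is a measurable function of $W_j$, the inequality
\begin{equation}\label{eq:row}
\|e_j^\top WB\|\le\delta\rn B
\end{equation}
fails with probability at most $2D^{-3}$.
\end{lemma}

The proof is in Appendix~\ref{app:conc}.

\paragraph{Step 2: Entrywise linearization of the retraction}
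The next lemma is deterministic. It uses the notation of Appendix~\ref{app:rep}
with $\hPi=\pi(A+W)$, and it is proved in Appendix~\ref{app:lin}.

\begin{lemma}\label{lem:lin}
Suppose that the nonzero eigenvalues of $A$ have modulus at least $\lambda$, that
$\rn\Pi\le\theta$, and that $\|W\|\le\delta\le\lambda/28$. Put
$\Pi_j=\pi(A+W_j)$. If \eqref{eq:row} holds for every $j$ with $B=\Pi$ and with
$B=\Pi_j-\Pi$, then
\[
\|\Xi\|_{\max}\le174\,\theta^2\delta^2/\lambda .
\]
\end{lemma}

Define
\[
\Ptan(\tE)=\tE-(\tI-\tU\tU^\dagger)\tE(\tI-\tV\tV^\dagger),\qquad
\tR_a=\widehat\tT_{\mathrm{proj},a}-\tT-\Ptan(\tE_a).
\]
Let $A$ be the dilation of $\fs T$ and let $W$ be as in Lemma~\ref{lem:conc}.
Then $\Pi=\operatorname{diag}(\fs U(\fs U)^*,\fs V(\fs V)^*)$, so
$\rn\Pi\le\theta$. When $\|W\|\le\delta$, exactly $r_t$ singular values of the
perturbed slice exceed $\lambda/2$. In that case $\widehat A$ is the dilation of
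the $t$th slice of $\widehat\tT_{\mathrm{proj},a}$, and $\Xi$ is the dilation of
the $t$th slice of $\tR_a$.

Both $\Pi$ and $\Pi_j-\Pi$ are functions of $W_j$. By Assumption~\ref{as:init},
Lemma~\ref{lem:conc} and a union bound over $a$, $t$ and $j$, the hypotheses of
Lemma~\ref{lem:lin} hold for all $a$ and $t$ outside an event of probability
$O(D^{-1})$. Outside that event, \eqref{eq:param} gives
\begin{equation}\label{eq:rem}
|\langle\tR_a,\tM\rangle|\le174\,\|\tM\|_{\ell_1}\frac{\theta^2\delta^2}{\lambda}
\le174\,\mu\rho s_\tM\frac{\theta\delta^2}{\lambda}=174\,C_0^2\,\tau R_5' .
\end{equation}

\paragraph{Step 3: Normal approximation of the linear term}
The map $\Ptan$ is an orthogonal projection. Put
$\tG=\Ptan(\tM)=\tU\tU^\dagger\tM+(\tI-\tU\tU^\dagger)\tM\tV\tV^\dagger$ and
$g_i=\langle\tG,\tX_i\rangle$. Then
\begin{equation}\label{eq:dec}
\langle\widehat\tT-\tT,\tM\rangle
=S+\frac12\sum_{a=1}^2\bigl(S_a+\langle\tR_a,\tM\rangle\bigr),
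\end{equation}
where
\[
S=\sum_{a=1}^2\frac{d^*}{2n_a}\sum_{i\in J_a}\xi_ig_i,\qquad
S_a=\frac{d^*}{n_a}\sum_{i\in J_a}z_ig_i-\langle\tZ_a,\tG\rangle .
\]
By Cauchy--Schwarz and \eqref{eq:basis}, and by orthogonality of the two parts of
$\tG$,
\[
|g_i|\le\theta\bigl(\Fn{\tU^\dagger\tM}+\Fn{\tM\tV}\bigr)\le2\theta s_\tM,\qquad
d^*\E g_i^2=\Fn\tG^2=s_\tM^2-\Fn{\tU^\dagger\tM\tV}^2 .
\]

To bound $S_a$, condition on $\tZ_a$ and apply \eqref{eq:bern} with $F_i=g_i$,
with $\xi_i=0$, and with $C_{\mathrm{init}}\gamma_n\sigma$ in place of $\sigma$.
The sample size condition reads $n\ge\theta^2d^*L$. So, outside an event of
probability $O(D^{-1})$,
\begin{equation}\label{eq:init}
|S_a|\lesssim\gamma_n\sigma s_\tM\frac{d^*}{n}
\Bigl(\sqrt{nL/d^*}+\theta L\Bigr)\le2\tau R_3' .
\end{equation}

The sum $S$ has independent centered terms and variance $q^2\tau^2$, where
\[
q^2=\Bigl(1-\frac{\Fn{\tU^\dagger\tM\tV}^2}{s_\tM^2}\Bigr)\frac{n^2}{4n_1n_2}.
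\]
The norm $\Fn{\tU^\dagger\tM\tV}$ is at most
$\Fn{\tU^\dagger\tM}\wedge\Fn{\tM\tV}\le s_\tM/\sqrt2$. By \eqref{eq:basis} and
\eqref{eq:param}, it is also at most
$\theta^2\|\tM\|_{\ell_1}\le s_\tM\sqrt{R_4'}$. The factor $n^2/(4n_1n_2)$ lies
in $[1,1+1/n]$, and $1/n\le R_2'$. Hence $q^2\ge1/2$ and
\[
\sup_x|\Phi(x/q)-\Phi(x)|\lesssim|q^2-1|\le R_2'+R_4' .
\]
The third absolute moments of the terms of $S$ add up to at most a constant times
\[
n\Bigl(\frac{\sigma d^*}{n}\Bigr)^3\theta s_\tM\,\frac{s_\tM^2}{d^*}=\tau^3R_2' .
\]
The Berry--Esseen inequality therefore gives
$\sup_x|\PP(S\le\tau x)-\Phi(x)|\lesssim R_2'+R_4'$.

By \eqref{eq:rem}--\eqref{eq:init}, the error
$\langle\widehat\tT-\tT,\tM\rangle$ is within $O(\tau(R_3'+R_5'))$ of $S$ outside
an event of probability $O(D^{-1})$. As $\Phi$ is $1$-Lipschitz,
\[
\mathrm{Kol}\lesssim R_2'+R_3'+R_4'+R_5'+D^{-1}.
\]
By \eqref{eq:param}, $D^{-1}\le1/m\le R_4'$. This proves the theorem. \qed

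\subsection{Proof of Lemma~\ref{lem:conc}}\label{app:conc}
Write $X_i$ and $Z$ for the $t$th Fourier slices of $\tX_i$ and $\tZ_a$. We have
$\|X_i\|=1$, $\E X_iX_i^*=I/d_1$ and $\E X_i^*X_i=I/d_2$. Also $n_a\ge n/3$ and
$L\le\sqrt{nL/m}\le n/m$. The bound on $\|W\|$ is thus \eqref{eq:bern} with
$F_i=X_i$, $b=1$ and $v=1/m$.

For \eqref{eq:row}, let $\Lambda=\{i\in J_a:e_j^\top\widetilde X_i\ne0\}$ be the
set of observations that fall in row $j$. Each $i$ belongs to $\Lambda$ with
probability at most $1/m$. By \eqref{eq:bern} for the indicators of these events,
with probability at least $1-D^{-3}$,
\begin{equation}\label{eq:count}
\bigl||\Lambda|-\E|\Lambda|\bigr|\lesssim\sqrt{nL/m},
\qquad\text{and hence}\qquad|\Lambda|\lesssim n/m .
\end{equation}
For $i\in\Lambda$, the row $e_j^\top\widetilde X_i$ has one nonzero entry, of
modulus one. So the deterministic row vector
$y=\E[z_ie_j^\top\widetilde X_i\mid i\in\Lambda]$ has $\ell_1$ norm at most
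$\sigma$. Since $e_j^\top\widetilde Z=(d^*/n_a)\,\E|\Lambda|\,y$,
\[
\frac{n_a}{d^*}\,e_j^\top WB
=\sum_{i\in\Lambda}\bigl((\xi_i+z_i)e_j^\top\widetilde X_i-y\bigr)B
+\bigl(|\Lambda|-\E|\Lambda|\bigr)yB .
\]
Condition on a set $\Lambda$ satisfying \eqref{eq:count} and on the observations
in $J_a\setminus\Lambda$. For $i\in\Lambda$, the matrix $\widetilde X_i$ is
supported on row and column $j$, so $W_j$ and $B$ are now fixed. The observations
in $\Lambda$ are still i.i.d., with $\xi_i$ independent of $\tX_i$. Apply
\eqref{eq:bern} with $F_i=e_j^\top\widetilde X_iB$, $b=\rn B$ and $v=b^2$. With
conditional probability at least $1-D^{-3}$, the sum has norm
$O(\sigma\sqrt{nL/m}\,\rn B)$. The last term obeys the same bound by
\eqref{eq:count}, because $\|yB\|\le\sigma\rn B$. Multiplying by $d^*/n_a$ gives
\eqref{eq:row}. \qed

\subsection{Proof of Lemma~\ref{lem:lin}}\label{app:lin}
Put $\epsilon=\delta/\lambda$ and
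\[
\eta=\max\bigl\{\rn\Delta,\ \rn{W\Delta}/\delta\bigr\}.
\]
We have $\|W_j\|\le\delta$, and $\|N\|\le\delta$ by Weyl's inequality. From
\eqref{eq:DK}, and from \eqref{eq:row} with $B=\Pi$,
\[
\|\Delta\|\le2\epsilon,\qquad \rn\hPi\le\theta+\eta,\qquad
\rn{W\hPi}\le\delta(\theta+\eta).
\]

\paragraph{Rows of $\Delta$}
The pseudoinverse $\widehat A^+$ has norm at most $2/\lambda$, and it satisfies
$\widehat A^+=\hPi\widehat A^+$ and $\hPi=(A+W)\widehat A^+$. Thus
$\Pi_\perp\Delta=\Pi_\perp W\widehat A^+$, that is,
$\Delta=W\hPi\widehat A^++\Pi(\Delta-W\widehat A^+)$. It follows that
\begin{equation}\label{eq:one}
\rn\Delta\le2\epsilon(\theta+\eta)+4\epsilon\theta\le6\epsilon(\theta+\eta).
\end{equation}

\paragraph{Rows of $W\Delta$}
Since $W-W_j=e_je_j^\top W+(I-e_je_j^\top)We_je_j^\top$, inequality \eqref{eq:DK}
gives
\[
\|\hPi-\Pi_j\|\le\frac2\lambda\bigl(\|e_j^\top W\hPi\|+\delta\|e_j^\top\hPi\|\bigr)
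\le4\epsilon(\theta+\eta).
\]
Write $\Delta=(\Pi_j-\Pi)+(\hPi-\Pi_j)$ and use \eqref{eq:row} on the first part:
\begin{equation}\label{eq:two}
\frac{\|e_j^\top W\Delta\|}{\delta}\le\rn{\Pi_j-\Pi}+\|\hPi-\Pi_j\|
\le\rn\Delta+2\|\hPi-\Pi_j\|\le14\epsilon(\theta+\eta).
\end{equation}

\paragraph{Conclusion}
By \eqref{eq:one} and \eqref{eq:two}, $\eta\le14\epsilon(\theta+\eta)$. As
$\epsilon\le1/28$, this forces $\eta\le28\epsilon\theta\le\theta$. Writing
$\Pi_\perp=I-\Pi$, we obtain
\[
\rn K\le\delta\eta+2\theta\delta\epsilon\le30\delta\epsilon\theta,\qquad
\rn{\Pi_\perp W\Pi-\Delta N}\le2\delta\theta+\eta\delta\le3\delta\theta .
\]
The three terms of \eqref{eq:rep} now give
\[
\|\Xi\|_{\max}\le30\delta\epsilon\theta\cdot2\theta
+\theta\cdot30\delta\epsilon\theta+3\delta\theta\cdot28\epsilon\theta
=174\,\theta^2\delta\epsilon ,
\]
which is the claim. \qed

\section{Proof of Proposition~\ref{prop:sharp}}\label{app:sharp}
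Unequal noise variances are known to bias spectral estimators; see, for example,
\cite{LWW}. Here the initial error creates the unequal variances.

\paragraph{Step 1: The example}
Let $r\to\infty$, $d_3=1$, $d_1=d_2=d=2r^3$, $\gamma_n=\gamma=1/L$ and
$\lambda=\sqrt{rd}/L^3$. Cut $[d]$ into $r$ consecutive blocks of equal length,
and cut each block in half. Let $P$ and $P'$ be the orthogonal projectors onto the
vectors that are constant on blocks and on half-blocks, respectively, and let
$P_\perp=I-P$. Let $h$ be the indicator vector of the first half-block. Take
\[
T=\lambda P,\qquad M=e_1e_1^\top,\qquad \xi_i\sim\mathcal N(0,\sigma^2),\qquad
\sigma^2=\frac{n}{2d^2},
\]
with $n$ even. Let both initial estimators equal $T-\gamma\sigma h\one^\top$.

Assumption~\ref{as:init} holds with $C_{\mathrm{init}}=2$. We have
$\mu=\alpha_\tM=\kappa_0=1$ and $\tau=\sqrt{r/d}$. For every $n$,
\[
R_3=C_3/\sqrt L,\qquad R_4=C_4\sqrt{L/(2r)},\qquad R_5=C_5L^4/\sqrt{2r}.
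\]
The signal-to-noise condition reads $R_5/C_5\le\sqrt L/C_{\mathrm{SNR}}$, so it
holds for large $r$. If $n=n(r)$ is large enough, the sample size condition holds
and $R_2\to0$. Since $L$ is of order $\log r$, the limit in the proposition
follows.

For fixed $r$, each debiasing error is $(n/2)^{-1/2}$ times a sum of $n/2$
centered i.i.d.\ matrices whose law does not depend on $n$. As $n\to\infty$, the
two errors converge in law to independent copies of a centered Gaussian matrix
$E$ with
\begin{equation}\label{eq:cov}
\E E_{jk}E_{j'k'}=\Sigma_{jj'}1_{\{k=k'\}}-\gamma^2d^{-2}h_jh_{j'},\qquad
\Sigma=I+\gamma^2\operatorname{diag}(h).
\end{equation}
This covariance is nonsingular, and the rank-$r$ truncation $\mathrm{SVD}_r$ is
continuous almost everywhere. So the estimation error converges in law to the
average $\Gamma$ of two independent copies of $\mathrm{SVD}_r(T+E)-T$. We are free
to enlarge $n(r)$, and $\Phi(\sqrt L)\to1$. It therefore suffices to prove
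\begin{equation}\label{eq:goal}
\liminf_{r\to\infty}\PP(\Gamma_{11}>\tau\sqrt L)\ge1/4 .
\end{equation}

\paragraph{Step 2: The bias}
Let $G$ be a $d\times d$ standard Gaussian matrix, so that $\E\|G\|\le2\sqrt d$
\cite[Theorem~7.3.1]{Ver}. By \eqref{eq:cov}, adding an independent centered
Gaussian multiple of $h\one^\top$ to $E$ produces the law of $\Sigma^{1/2}G$.
Hence $\|E\|=O_\PP(\sqrt d)=o_\PP(\lambda)$ by Jensen's inequality. Moreover
$EP_\perp$ has the law of $\Sigma^{1/2}GP_\perp$, because $\one^\top P_\perp=0$.

Put $N=T+E-\mathrm{SVD}_r(T+E)$. When $\|E\|\le\lambda/4$, formulas
\eqref{eq:DK} and \eqref{eq:rep} for the dilations give
$\|N-P_\perp EP_\perp\|\le8\|E\|^2/\lambda$. Also $N(T+E)^\top=NN^\top$, so
$\lambda NP=N(N-E)^\top P$. Substituting the first relation into the second, we
find that, in spectral norm,
\begin{equation}\label{eq:second}
(\mathrm{SVD}_r(T+E)-T)P=(E-N)P
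=EP+\frac1\lambda P_\perp EP_\perp E^\top P+O_\PP(d^{3/2}/\lambda^2).
\end{equation}

Let $u$ and $v$ be the indicators of the first block and the first half-block,
scaled to unit length. Then $Pu=u$, $\Sigma u=u+\gamma^2v/\sqrt2$ and
$\|P_\perp v\|^2=1/2$. The variable $v^\top P_\perp EP_\perp E^\top u$ is a sum of
$d-r$ i.i.d.\ products of two jointly Gaussian variables. Each product has bounded
variance and mean $v^\top P_\perp\Sigma u=\gamma^2/\sqrt8$. Since
$v^\top Eu=O_\PP(1)$, formula \eqref{eq:second} gives
\[
v^\top\Gamma u=\frac{\gamma^2(d-r)}{\sqrt8\,\lambda}
+O_\PP\Bigl(1+\frac{\sqrt d}{\lambda}+\frac{d^{3/2}}{\lambda^2}\Bigr)
=\frac{rL}{2}+O_\PP(\sqrt r\,L^6).
\]
Now $Pe_1=\sqrt{r/d}\,u$ and $P'e_1=\sqrt{2r/d}\,v=v/r$. Therefore
\begin{equation}\label{eq:bias}
(P'\Gamma P)_{11}/\tau=v^\top\Gamma u/r=(1+o_\PP(1))L/2 .
\end{equation}

\paragraph{Step 3: Symmetry}
The reflection $O_1=2P'-I$ commutes with $\Sigma$ and fixes $h$. The reflection
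$O_2=2P-I$ fixes $\one$. By \eqref{eq:cov}, $O_1E$ and $EO_2$ have the law of $E$.
Since $O_1T=TO_2=T$, the four matrices $\Gamma$, $O_1\Gamma$, $\Gamma O_2$ and
$O_1\Gamma O_2$ have the same law. Their average is $P'\Gamma P$, so
\[
4\,\PP(\Gamma_{11}>\tau\sqrt L)\ge\PP\bigl((P'\Gamma P)_{11}>\tau\sqrt L\bigr).
\]
The right side tends to $1$ by \eqref{eq:bias}. This proves \eqref{eq:goal}. \qed

\end{document}
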